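# What Learning Rates Can Achieve in Unconstrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to adapt gradient descent to an unknown problem is to adapt its learning rate. We determine, up to a universal constant, every worst-case regret guarantee that can be obtained this way in unconstrained online convex optimization. One explicit family of rules matches any other rule, at all horizons $T$ and comparator norms $R$ simultaneously. In high dimension it also matches every method with adaptive nonnegative momentum. When $T$ is known and regret against the origin must be at most $\epsilon$, the optimal regret of a rule is asymptotically $R\sqrt T\log(R\sqrt T/\epsilon)$. When $T$ is unknown, *no* rule attains $O(\sqrt T)$ regret, even if $R$ is known. The optimal rate is then $R\sqrt T\log T$, the textbook bound $(1+R^2)\sqrt T$ degrades to $(1+R^2)T^{2/3}$, and no bound $\tilde O((1+R)T^{\alpha})$ with $\alpha<1$ is possible.

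## 1 Introduction

Streeter and McMahan [18] showed that an online learner can compete with all of $\mathbb R^n$ without knowing the norm of the comparator. Their idea was to raise the learning rate of gradient descent once enough reward has been earned. Their algorithm also does a second thing: whenever it changes the rate, it returns to the origin. Their smooth variant, like later algorithms with optimal regret [11, 16, 19], instead rescales the whole sum of past gradients on every round. Each of these algorithms can therefore reduce the weight it once gave to a gradient.

In this paper we ask how much the learning rate can accomplish by itself. We allow any rule for choosing it, and characterize the regret bounds that result. The answer bears on two practical questions.

**Learning-Rate Tuning** Many optimizers keep the gradient update and tune only a scalar step size. Examples include hypergradient descent [3], DoG [8], and the gradient descent versions of D-Adaptation [6] and Prodigy [13]. The convergence guarantees of such methods concern a single fixed objective. Our results determine what any such tuner can guarantee when the objective may change. Without a known horizon, it is polynomially worse than coin betting. This polynomial gap persists if the tuner is placed on top of momentum, AdaGrad or Adam.

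**Restarts and Weight Decay** Restarts discard progress, and [18] already noted that some applications would rather avoid them. We find their price. Over $T$ rounds, a jump of length $s$ can be imitated by learning rates at a cost of at most $s\sqrt T$, and a return to the origin cannot be imitated more cheaply. As a result, optimal regret requires restarts, weight decay, or some other departure from the plain update.

**Notation and Problem Statement** We use the reward formulation of [18], with the Euclidean norm. On round $t$ the algorithm plays $x_t$, observes $g_t$ with $\|g_t\|\le1$, and earns $g_t\cdot x_t$. Always $x_1=0$. We write $g_{1:t}=\sum_{s\le t}g_s$, and similarly for other sequences. Cumulative reward and regret are
$$W_T=\sum_{t=1}^Tg_t\cdot x_t\qquad\text{and}\qquad \mathrm{Regret}_T(\mathring x)=g_{1:T}\cdot\mathring x-W_T .$$
The *regret function* of an algorithm is
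$$B(T,R)=\sup_{g_1,\dots,g_T}\ \sup_{\|\mathring x\|\le R}\mathrm{Regret}_T(\mathring x)=\sup_{g_1,\dots,g_T}\big(R\|g_{1:T}\|-W_T\big).$$
It is nondecreasing in $R$. It is also nondecreasing in $T$, because sequences can be padded with zeros. We call $B(T,0)$ the origin-regret.

We study two classes of algorithms.

- A *learning-rate rule* plays $x_{t+1}=x_t+\eta_tg_t$, where $\eta_t\in\mathbb R$ is an arbitrary function of $g_1,\dots,g_t$.
- A *momentum method* plays $x_{t+1}=x_t+\sum_{s\le t}\eta_{t,s}g_s$, where the $\eta_{t,s}\ge0$ are arbitrary functions of $g_1,\dots,g_t$. This covers heavy-ball and Nesterov momentum with adaptive parameters.

For rules we assume $n\ge2$, since in one dimension a signed step along a nonzero gradient reaches any point.

Randomized coefficients with finite means do not help against a fixed sequence, because replacing them by their means preserves expected reward. Our upper bounds extend to convex losses $f_t$ by taking $g_t=-\nabla f_t(x_t)$ [20]. Our lower bounds use linear losses, so they also cover rules that inspect loss values.

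**Comparison of Regret Bounds** Our main result is a complete description of the achievable regret functions. Each sequence of radii $b_k\ge0$ and lengths $L_k\ge1$ defines a simple rule whose regret is at most an explicit function $\Psi(T,R)$ (Theorem 3). Conversely, every rule has regret at least a universal constant times one of these functions, for all $T$ and $R$ at once. In high dimension, so does every momentum method (Theorem 7).

Table 1 lists the resulting optimal rates. In the first two rows, separate arguments also give the leading constants. The first row shows that the logarithmic factor of [18], which later algorithms reduced to its square root, is the right one for learning-rate adaptation.

| Requirement | Unrestricted algorithms | Learning-rate rules (this paper) |
|---|---|---|
| $T$ known, $R$ unknown, origin-regret $\epsilon$ | $\Theta\big(R\sqrt{T\log(R\sqrt T/\epsilon)}\big)$ [11, 18] | $(1+o(1))R\sqrt T\log(R\sqrt T/\epsilon)$ |
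| $T$ unknown, $R$ known | $\Theta(R\sqrt T)$ [15, 20] | $\Theta(R\sqrt T\log T)$, with infimal constant $1/2$ |
| Both unknown, bound $O((1+R^p)T^\alpha)$, $p>1$ | $\alpha=1/2$ [19] | $\alpha=p/(2p-1)$ |
| Both unknown, bound $\tilde O((1+R)T^\alpha)$ | $\alpha=1/2$ [18] | $\alpha=1$ |

*Table 1: Optimal worst-case regret. In the first two rows, $R$ and $\epsilon$ are fixed and $T\to\infty$.*

**Related Work** The closest negative result is due to Orabona and Pál [17]. They show that mirror descent with one particular adaptive learning rate can have superlinear regret on an unbounded domain. Fang et al. [7] and Jacobsen and Cutkosky [9] repair mirror descent by adding a pull toward the initial point. These works leave open whether a better learning rate would have sufficed. Theorem 9 of [18] excludes algorithms whose play depends only on $g_{1:t}$, whereas our rules may use the entire history. Optimal bounds for unrestricted algorithms are developed in [5, 11, 16, 19].

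The rule in Theorem 5 is a fixed-horizon version of the distance-over-gradients rule of Ivgi, Hinder and Carmon [8]; a related doubling rule appears in [4]. Those papers treat a fixed objective, and our contribution for this rule is the adversarial guarantee. Our epochs are modeled on those of [18]. The correction step in Lemma 2 is the classical projection onto a halfspace [14]. Adversaries that play orthogonally to the learner appear in Abernethy et al. [1].

Two recent papers study step sizes under other criteria. Kornowski and Shamir [10] show that horizon-free schedules lose a polylogarithmic factor in last-iterate convergence. Meunier and Hendrickx [12] find the optimal steps for projected online gradient descent when the horizon and diameter are both known.

## 2 Reward and Jumps

This section gives two lemmas that convert distance into reward. The first says that a rule at distance $r$ from the origin can be made to lose $r\sqrt\tau$ in $\tau$ rounds. An unrestricted algorithm could avoid this loss by playing $0$.

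**Lemma 1.** *Consider any learning-rate rule and any history $g_1,\dots,g_{t-1}$. For every $\tau\ge1$ there are $\tau$ further unit gradients on which the total reward is at most $-\|x_t\|\sqrt\tau$. Consequently, for all $T\ge t$,*
$$\|x_t\|\sqrt{T-t+1}\le W_{t-1}+B(T,0).\tag{1}$$

*Proof.* Let $r=\|x_t\|$. Since $n\ge2$, there is a unit vector $g_t$ with $g_t\cdot x_t=-r/\sqrt\tau$. This settles the case $\tau=1$. For $\tau>1$, every point on the line $x_t+\mathbb Rg_t$ has norm at least $r\sqrt{1-1/\tau}$, and $x_{t+1}$ lies on this line. By induction the total loss can be made at least
$$\frac r{\sqrt\tau}+r\sqrt{1-\frac1\tau}\,\sqrt{\tau-1}=r\sqrt\tau .$$
Taking $\tau=T-t+1$ gives (1). ∎

The second lemma is a converse. It imitates an algorithm that jumps, using only nonnegative learning rates. Write $H=\sum_{t\le T}\|g_t\|^2\le T$.

**Lemma 2.** *Suppose an algorithm plays $y_1=0$ and $y_{t+1}=y_t+\alpha_tg_t+j_t$, where $\alpha_t\ge0$ and the jump $j_t\in\mathbb R^n$ depend on $g_1,\dots,g_t$. Then there is a rule with $\eta_t\ge0$ such that, for every $T$,*
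$$\sum_{t=1}^Tg_t\cdot x_t\ \ge\ \sum_{t=1}^Tg_t\cdot y_t-\sqrt H\sum_{t<T}\|j_t\|.$$

*Proof.* Set $z_1=0$ and
$$\beta_t=\frac{\max(0,-g_t\cdot z_t)}{\|g_t\|^2},\qquad z_{t+1}=z_t+\beta_tg_t-j_t,$$
with $\beta_t=0$ if $g_t=0$. Then $x_t=y_t+z_t$ satisfies $x_{t+1}=x_t+(\alpha_t+\beta_t)g_t$.

Let $a_t=\beta_t\|g_t\|$, so that $\|z_t+\beta_tg_t\|^2=\|z_t\|^2-a_t^2$. Define $N_t=\big(\|z_t\|^2+\sum_{s<t}a_s^2\big)^{1/2}$. Both $(z_t,a_1,\dots,a_{t-1})$ and $(z_t+\beta_tg_t,a_1,\dots,a_t)$ have norm $N_t$, so the triangle inequality gives $N_{t+1}\le N_t+\|j_t\|$. Hence
$$\Big(\sum_{t\le T}a_t^2\Big)^{1/2}\le N_T\le\sum_{t<T}\|j_t\|.$$
Since $g_t\cdot z_t\ge-a_t\|g_t\|$, the Cauchy–Schwarz inequality finishes the proof. ∎

## 3 Gradient Descent without Restarts

We now construct the family of rules that Section 5 proves optimal. A *schedule* is a sequence of pairs $(b_k,L_k)_{k\ge1}$ with $b_k\ge0$ and $L_k\ge1$. In epoch $k$, a virtual learner runs gradient descent from the origin with rate $b_k/L_k$. The epoch ends when the sum of its gradients reaches norm $L_k$, or their squared norms sum to at least $L_k^2$. Lemma 2 then removes the restarts. The result is Algorithm 1, which takes $O(n)$ time per round.

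> **Algorithm 1** JUMP-FREE-EPOCHS
>
> **Parameters:** a schedule $(b_k,L_k)$.
>
> Initialize $k\leftarrow1$, and set $x_1,z,S,Q$ to zero. On each round $t$:
>
> 1. Play $x_t$ and observe $g_t$.
> 2. $\beta\leftarrow\max(0,-g_t\cdot z)/\|g_t\|^2$, or $0$ if $g_t=0$.
> 3. $x_{t+1}\leftarrow x_t+(b_k/L_k+\beta)\,g_t$.
> 4. $z\leftarrow z+\beta g_t$; $S\leftarrow S+g_t$; $Q\leftarrow Q+\|g_t\|^2$.
> 5. If $\max(\|S\|^2,Q)\ge L_k^2$, then $k\leftarrow k+1$; $z\leftarrow x_{t+1}$; $S\leftarrow0$; $Q\leftarrow0$.

### 3.1 Analysis for an Arbitrary Schedule

**Theorem 3.** *For all $T$ and $R$, JUMP-FREE-EPOCHS has $B(T,R)\le\Psi(T,R)$, where*
$$\Psi(T,R)=\max_{k:\ L_{1:k-1}<T}\Big(2R\,L_{1:k}+4\sqrt T\,b_{1:k}-\frac12\sum_{j<k}b_jL_j\Big).\tag{2}$$

*Proof.* The algorithm is the rule of Lemma 2 applied to $y=(b_k/L_k)S$. Let round $T$ belong to epoch $k$. A completed epoch $j$ lasts at least $L_j$ rounds, so $L_{1:k-1}<T$.

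Throughout epoch $j$, including its last round, $\|S\|\le2L_j$ and $Q\le2L_j^2$. Therefore $\|g_{1:T}\|\le2L_{1:k}$, and the jump ending epoch $j$ has length at most $2b_j$. Since also $Q\le T$, we have $Q/L_j\le2\sqrt T$.

Expanding $\|S\|^2$, as in [18, Lemma 2], shows that $y$ earns $\frac{b_j}{2L_j}(\|S\|^2-Q)$ in epoch $j$. For $j<k$ we have $\|S\|^2+Q\ge L_j^2$ at the end of the epoch, so this reward is at least
$$\frac{b_j}{2L_j}(L_j^2-2Q)\ge\frac12b_jL_j-2b_j\sqrt T.$$
In epoch $k$ it is at least $-2b_k\sqrt T$. By Lemma 2, removing the jumps costs at most $2\sqrt T\,b_{1:k}$ more. ∎

### 3.2 Geometric Schedules

**Theorem 4.** *Let $p>1$, $a=1/(2p-1)$ and $\alpha=p/(2p-1)$. With $L_k=2^k$ and $b_k=2^{ak}$, JUMP-FREE-EPOCHS satisfies $B(T,R)\le C_p(1+R^p)T^\alpha$ for all $T$ and $R$, where $C_p$ depends only on $p$.*

*Proof.* With $L=L_k$, the $k$th term of (2) is at most
$$4RL+\frac{4\sqrt TL^a}{1-2^{-a}}-\frac{L^{1+a}}8+\frac12 .$$
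By Young's inequality this is $O(R^{(1+a)/a}+T^{(1+a)/2})=O(R^{2p}+T^\alpha)$. Every algorithm also satisfies $B(T,R)\le B(T,0)+RT$. Thus $B(T,R)=O\big(T^\alpha+\min(R^{2p},RT)\big)$, and the minimum is at most $(R^{2p})^{1-\alpha}(RT)^\alpha=R^pT^\alpha$. ∎

## 4 Two Epoch-Free Rules

Epochs lose constant factors. In this section we give rules that recover the optimal constants when either the horizon or the radius is known. The first uses a learning rate that never decreases.

**Theorem 5.** *Fix $\bar H,\epsilon>0$ and $\delta\in(0,1)$. Let $\gamma=\sqrt{(1-\delta)/\bar H}$ and $D=1+1/\gamma$. Consider the rule*
$$\eta_t=\gamma r_t,\qquad r_t=\max(2\gamma\epsilon,\|x_1\|,\dots,\|x_t\|).$$
*Whenever $H\le\bar H$ and $\|\mathring x\|\le R$, with the convention $0\log0=0$,*
$$\mathrm{Regret}_T(\mathring x)\le RD\log\frac{RD}{\delta\epsilon}+\epsilon .$$

*Proof.* Let $r=r_{T+1}$, $d_t=1/\eta_t-1/\eta_{t+1}\ge0$, and $q_t=r_{t+1}/r_t-1\in[0,\gamma]$. If $d_t>0$ then $\|x_{t+1}\|=r_{t+1}$. So in all cases
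$$d_t\|x_{t+1}\|=q_t/\gamma\qquad\text{and}\qquad d_t\|x_{t+1}\|^2\ge(r_{t+1}-r_t)/\gamma .$$
We have $2g_t\cdot x_t=(\|x_{t+1}\|^2-\|x_t\|^2)/\eta_t-\eta_t\|g_t\|^2$. Summation by parts gives
$$W_T\ge\frac12\sum_td_t\|x_{t+1}\|^2-\frac{\gamma r\bar H}2\ge\frac{r-r_1}{2\gamma}-\frac{\gamma r\bar H}2=\delta\epsilon\frac r{r_1}-\epsilon .$$
In the same way, $g_{1:T}=x_{T+1}/\eta_{T+1}+\sum_td_tx_{t+1}$. Since $q_t\le(1+\gamma)\log(1+q_t)$,
$$\|g_{1:T}\|\le\frac{1+q_{1:T}}\gamma\le D\Big(1+\log\frac r{r_1}\Big).$$
With $u=r/r_1$, regret is therefore at most $RD(1+\log u)-\delta\epsilon u+\epsilon$. Maximizing over $u>0$ gives the claim. ∎

Taking $\bar H=T$ and $\delta=1/\log T$ yields the upper bound in the first row of Table 1. The second rule applies Lemma 2 to a form of dual averaging. Its analysis is in the appendix.

**Theorem 6.** *For every $b>0$ there is a rule such that, for all $T$ and all $R<b$,*
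$$B(T,R)\le b\sqrt T\Big(1+\log\frac{2b\sqrt T}{b-R}\Big).$$

## 5 Lower Bounds

We begin with the main theorem. Together with Theorem 3, it says that any guarantee a rule can offer is offered, up to a constant, by JUMP-FREE-EPOCHS. No regularity is assumed of the rule or of its regret function.

**Theorem 7.** *Let $B$ be the regret function of a learning-rate rule in dimension at least two, or of a momentum method on $\ell_2$. Then there is a single schedule for which*
$$\Psi(T,R)\le C\cdot B(T,R)\qquad\text{for all }T\ge1\text{ and }R\ge0,$$
*with $C=33000$. For a momentum method on $\mathbb R^n$, the same holds for all $T\le n$.*

We have not optimized $C$. The schedule will be read off from the algorithm's behavior on one slowly turning sequence of gradients. Because the turn is slow, the algorithm must earn reward to keep up with the comparator. But as the gradient turns, past steps leave behind a sideways displacement, which Lemma 1 converts into loss.

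**Lemma 8.** *For a rule in dimension at least two, or a momentum method on $\ell_2$, there are numbers $\rho_t\ge0$ with $\rho_1=0$ such that, for all $m\le T$ and all $R$,*
$$\frac{Rm}2\le B(T,R)+\rho_{1:m},\tag{3}$$
$$\frac{\sqrt{T-m+1}}7\Big(\rho_m+\sum_{t\le m}\frac{\rho_t}t\Big)\le B(T,0)+\rho_{1:m-1}.\tag{4}$$

*Proof for rules.* (Momentum methods are treated in the appendix.) We use unit gradients in a fixed plane, with $g_1$ arbitrary. Let $t\ge2$. If $x_t=0$, take $g_t=g_{t-1}$. Otherwise let $\phi\in[0,\pi/2]$ be the angle between the lines $\mathbb Rx_t$ and $\mathbb Rg_{t-1}$. Obtain $g_t$ by rotating $g_{t-1}$ until this angle is $\phi'=\min(\phi+\frac1{2t},\frac\pi2)$. Set $\rho_t=|g_t\cdot x_t|$.

Since $\|g_t-g_{t-1}\|\le1/(2t)$,
$$\|mg_m-g_{1:m}\|=\Big\|\sum_{t=2}^m(t-1)(g_t-g_{t-1})\Big\|\le\frac m2 .$$
Thus $\|g_{1:m}\|\ge m/2$, while $W_m\le\rho_{1:m}$. This proves (3).

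Let $\ell_t$ be the distance from $x_t$ to $\mathbb Rg_t$. The step $x_t-x_{t-1}$ is parallel to $g_{t-1}$, so $x_t$ is at distance $\ell_{t-1}$ from $\mathbb Rg_{t-1}$. If $x_t\neq0$, then
$$\ell_t-\ell_{t-1}=\|x_t\|(\sin\phi'-\sin\phi)\ge(\phi'-\phi)\|x_t\|\cos\phi'=\frac{\rho_t}{2t}.$$
The last equality also holds when $\phi'=\pi/2$, because then $\rho_t=0$. If $x_t=0$, then $\ell_{t-1}=\ell_t=\rho_t=0$.

Hence $\|x_m\|\ge\frac12\sum_{t\le m}\rho_t/t$. Also $\|x_m\|\ge\rho_m$. Substituting in (1) gives (4), even with $3$ in place of $7$. ∎

*Proof of Theorem 7.* Let $\rho$ be as in Lemma 8. This sequence may be very irregular, so we first rearrange it into epochs.

*The schedule.* For $i\ge0$, let $I_i=\{2^i,\dots,2^{i+1}-1\}$ and let $a_i$ be the mean of $\rho$ on $I_i$. For $t\in I_i$ put
$$c_t=\min\Big(a_i,\ \max_{s\in I_i,\,s\le t}\rho_s\Big).$$
Let $\hat c_t$ be the least element of $\{0\}\cup\{a_i2^{-j}:j\ge0\}$ that is at least $c_t$. Then $c_t\le\hat c_t\le2c_t$. On $I_i$ the sequence $\hat c_t$ is nondecreasing and ends at $a_i$.

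Define *era* $i$ to be the list $(\hat c_t)_{t\in I_i}$ followed by $2^i$ copies of $a_i$. Each maximal run of equal entries within an era becomes an epoch. A run with value $\nu$ and length $l$ receives
$$b=M\nu,\qquad L=Kl,\qquad\text{where }M=100\text{ and }K=700.$$
The schedule lists these epochs in order, era by era.

*The comparison.* Fix $T$ and $R$, write $B=B(T,R)$, and assume $B$ is finite. Consider an epoch $k$ with $L_{1:k-1}<T$. Era $0$ is the single epoch $(0,2K)$. Its term in (2) is $4KR\le4KB$, because $B\ge B(1,R)=R$.

Now suppose epoch $k$ lies in era $i\ge1$ and has value $\nu$. Let $m=2^i-1$, let $s$ be the first index in $I_i$ with $\hat c_s=\nu$, and let $w=\rho_{1:s-1}\ge\rho_{1:m}$. Earlier eras contain $2m$ entries, so $T>2Km$. In particular $s\le3m\le T/2$. We bound the three parts of (2) in turn.

First, $L_{1:k}\le K(4m+2)\le6Km$. By (3),
$$2RL_{1:k}\le24K(B+w).\tag{5}$$

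Second, either $s$ is the first index of $I_i$ or the running maximum increases at $s$. In both cases $c_s\le\rho_s$, so $\nu\le2\rho_s$. Distinct positive values in an era differ by a factor of at least two. So the run values of era $i$, up to epoch $k$, sum to at most $4\rho_s$. Those of an earlier era $i'$ sum to at most $2a_{i'}\le4\sum_{t\in I_{i'}}\rho_t/t$. Applying (4) at index $s$, and using $7\sqrt2<10$,
$$4\sqrt T\,b_{1:k}\le16M\sqrt T\Big(\rho_s+\sum_{t\le s}\frac{\rho_t}t\Big)\le160M(B+w).\tag{6}$$

Third, the entries of an earlier era $i'$ sum to at least $2^{i'}a_{i'}=\sum_{t\in I_{i'}}\rho_t$. For $t\in I_i$ with $t<s$ we have $c_t\le\hat c_t<\nu\le a_i$, and therefore $\hat c_t\ge c_t\ge\rho_t$. It follows that
$$\sum_{j<k}b_jL_j\ge KMw.\tag{7}$$

By (5)–(7), the $k$th term of (2) is at most $32800(B+w)-35000w\le CB$.

*Momentum in finite dimension.* By Gram–Schmidt, any $n$ gradients in $\ell_2$ can be mapped online to vectors in $\mathbb R^n$ with the same inner products. Use the coefficients that the given method chooses for these images, and stop moving after round $n$. This defines a momentum method on $\ell_2$ whose regret function is at most $B(T,R)$ for $T\le n$. The case already proved now applies. ∎

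Next we give explicit lower bounds matching Theorems 4–6. By Theorems 3 and 7, each extends to momentum methods on $\ell_2$ up to constant factors.

**Theorem 9.** *Every learning-rate rule satisfies the following.*

*(a) If $B(T,0)\le\epsilon$ and $\Lambda=\log(R\sqrt T/\epsilon)\in[0,\sqrt T]$, then*
$$B(T,R)\ge R\sqrt T(\Lambda-2)-R\Lambda^2/2.\tag{8}$$

*(b) If $T\ge5m^2$, then for all $R$,*
$$B(m,R)+B(T,0)\ge Rm.\tag{9}$$

*(c) If $p>1$ and $B(T,R)\le A(1+R^p)T^\alpha$ for some constant $A$ and all $T,R$, then $\alpha\ge p/(2p-1)$.*

*Proof.* Play the same unit gradient on rounds $1,\dots,m$. We use only that, along this sequence,
$$\|x_t\|\sqrt{T-t+1}\le c\,\big(W_{t-1}+B(T,0)\big).\tag{10}$$
This holds with $c=1$ by Lemma 1. We keep $c\ge1$ general for later use.

(a) Let $\lambda=\Lambda/c$ and $m=\lfloor\lambda\sqrt T-\lambda^2/2\rfloor$. Then $0\le m\le T/2$ and $m^2\le\lambda^2(T-m)$. By (10),
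$$\epsilon+W_m\le\epsilon\prod_{t\le m}\Big(1+\frac c{\sqrt{T-t+1}}\Big)\le\epsilon\exp\Big(\frac{cm}{\sqrt{T-m}}\Big)\le R\sqrt T.$$
Hence $B(T,R)\ge Rm-W_m\ge R\sqrt T(\lambda-2)-R\lambda^2/2$.

(b) Let $r=\max_{t\le m}\|x_t\|$, and suppose $T\ge5c^2m^2$. At a round attaining this maximum, (10) gives $2cmr\le c(mr+B(T,0))$. So $W_m\le mr\le B(T,0)$, which implies (9).

(c) We may assume $\alpha>0$. Apply (9) with $T=5m^2$ and $R=2A5^\alpha m^{2\alpha-1}$. Then $B(T,0)\le Rm/2$, so $Rm/2\le A(1+R^p)m^\alpha$. This says that $m^\alpha=O(1+m^{p(2\alpha-1)})$. Letting $m\to\infty$ gives $\alpha\le p(2\alpha-1)$. ∎

A bound $\tilde O((1+R)T^\alpha)$ implies the hypothesis of (c) for every $p>1$ and every exponent larger than $\alpha$. Letting $p\to1$ forces $\alpha\ge1$, which is the last row of Table 1.

The next theorem, proved in the appendix, shows that the leading constant in Theorem 6 is optimal as $b$ approaches $R$.

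**Theorem 10.** *If a learning-rate rule has $B(T,R)=o(T)$ for some $R>0$, then*
$$\liminf_{T\to\infty}\frac{B(T,0)}{\sqrt T\log T}\ge\frac R2 .$$

Finally we consider diagonal preconditioning. Call a gradient *flat* if all its entries are $\pm1/\sqrt n$. On flat gradients, the preconditioners of AdaGrad, RMSProp and Adam are multiples of the identity. Without weight decay, these algorithms therefore act as momentum methods on flat sequences, however their nonnegative global learning rate is tuned.

**Theorem 11.** *Suppose an algorithm on $\mathbb R^n$ acts as a momentum method on flat sequences, where $n\ge8T^2$ is a power of two. Then Theorem 9(a) holds with $\Lambda/64$ in place of $\Lambda$ in (8), and (9) holds whenever $T\ge5(64m)^2$.*

The dimension needed is polynomial in $T$. So the exponent in Theorem 9(c) applies to these algorithms too, even if the bound may contain factors polylogarithmic in $n$. The proof is in the appendix.

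## 6 Future Work

Several questions remain. Our lower bounds use a change in the environment, and it would be useful to have a similar characterization for a fixed stochastic objective. For momentum methods we use a dimension that grows with $T$, which leaves open how much momentum helps in fixed dimension. For Adam-type methods we have proved the bounds of Theorem 9 but not the full characterization. Per-coordinate rates that depend on the signs of past gradients lie outside all of our lower bounds.

## A Proofs

### Proof of Theorem 6

Let $G_t=\|g_{1:t}\|$, $\sigma_0=1$, and $\sigma_t=\max(\sigma_{t-1},\sqrt{t+1},G_t)$. Define $y_{t+1}=b\,g_{1:t}/\sigma_t$. Then $\|y_t\|\le b$ and
$$y_{t+1}=y_t+\frac b{\sigma_t}g_t-\Big(1-\frac{\sigma_{t-1}}{\sigma_t}\Big)y_t .$$
The jumps therefore have total length at most $b\log\sigma_T$. Summation by parts gives
$$\frac2b\sum_{t\le T}g_t\cdot y_t=\frac{G_T^2}{\sigma_T}+\sum_{t\le T}G_t^2\Big(\frac1{\sigma_{t-1}}-\frac1{\sigma_t}\Big)-\sum_{t\le T}\frac{\|g_t\|^2}{\sigma_{t-1}} .$$

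The last sum is at most $2\sqrt T$. If $\sigma_t=G_t$, the $t$th term of the middle sum is at least $\sigma_t-\sigma_{t-1}$. Otherwise that term is nonnegative and $\sigma_t-\sigma_{t-1}\le\sqrt{t+1}-\sqrt t$. So the middle sum is at least $\sigma_T-\sqrt{T+1}$. Since $G_T^2/\sigma_T+\sigma_T\ge\max(2G_T,\sigma_T)$,
$$\sum_{t\le T}g_t\cdot y_t\ge RG_T+\frac{b-R}2\sigma_T-2b\sqrt T .$$
The rule from Lemma 2 thus has regret at most $b\sqrt T(2+\log\sigma_T)-(b-R)\sigma_T/2$. This expression is maximized at $\sigma_T=2b\sqrt T/(b-R)$, which gives the stated bound. ∎

### Proof of Lemma 8 for momentum methods

We first need a substitute for Lemma 1.

**Lemma 12.** *Consider a momentum method on $\ell_2$ after gradients $g_1,\dots,g_{t-1}$. Suppose a unit vector $q$ has $q\cdot g_s\ge0$ for all $s<t$, and $r=q\cdot x_t>0$. For every $\tau\ge1$ there are $\tau$ further unit gradients on which the total reward is at most $-r\sqrt\tau$.*

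*Proof.* Denote the further plays and gradients by $x'_j$ and $g'_j$, for $j=1,\dots,\tau$. Let $\delta_j=(\tau-j+1)^{-1/2}$ and
$$g'_j=-\delta_j\frac{x'_j}{\|x'_j\|}+\sqrt{1-\delta_j^2}\;e_j,$$
where $e_j$ is a unit vector orthogonal to all earlier gradients. Any $z$ in the span of the earlier gradients has $|z\cdot g'_j|\le\delta_j\|z\|$. Hence $\|z+\lambda g'_j\|^2\ge(1-\delta_j^2)\|z\|^2$ for every $\lambda$.

We can write $x'_j=z_0+\sum_{i<j}\lambda_ig'_i$, where $z_0-x_t$ is a nonnegative combination of $g_1,\dots,g_{t-1}$. Thus $\|z_0\|\ge q\cdot z_0\ge r$. Adding the remaining terms one at a time,
$$\|x'_j\|^2\ge r^2\prod_{i<j}(1-\delta_i^2)=r^2\,\frac{\tau-j+1}\tau .$$
In particular $x'_j\ne0$, so the construction is well defined. Each round has reward $-\delta_j\|x'_j\|\le-r/\sqrt\tau$. ∎

Rotation in a plane no longer works, because old gradients eventually point back toward the origin. We use a curve that never turns back:
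$$v(s)=\Big(\frac{\tanh^ks}{\cosh s}\Big)_{k\ge0}\in\ell_2,\qquad v(s)\cdot v(s')=\operatorname{sech}(s-s').$$
This curve is smooth; let $h=v'$. Differentiating the inner product shows that $\|v\|=\|h\|=1$, $v(s)\cdot h(s)=0$, and $\|h'\|=\sqrt5$. It also shows that, for $d=s-s'\ge0$,
$$\begin{aligned}v(s)\cdot h(s')&=\operatorname{sech}d\,\tanh d\ \ge0,\\ (v(s)+h(s))\cdot h(s')&=\operatorname{sech}d\,(1-\tanh d)(1+2\tanh d)\ \ge0.\end{aligned}\tag{11}$$

Set $s_0=0$. On round $t$, consider the function $s\mapsto x_t\cdot h(s)$ on the interval $[s_{t-1},\,s_{t-1}+\frac1{5t}]$.

- If it is positive throughout, let $s_t$ be the right endpoint, let $\rho_t$ be its minimum value, and play $g_t=h(s)$ at a minimizer $s$.
- Otherwise, let $s_t$ be the first point where it is nonpositive, let $\rho_t=0$, and play $g_t=h(s_t)$.

Then $\rho_1=0$ and $g_t\cdot x_t\le\rho_t$. In both cases $g_t=h(s)$ for some $s\in[s_{t-1},s_t]$. Therefore
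$$\|g_{1:m}-m\,h(s_m)\|\le\sqrt5\sum_{t\le m}\sum_{j=t}^m\frac1{5j}=\frac m{\sqrt5}\le\frac m2,$$
which proves (3).

Integrating $x_t\cdot h$ gives $x_t\cdot(v(s_t)-v(s_{t-1}))\ge\rho_t/(5t)$. By (11), $(x_t-x_{t-1})\cdot v(s_{t-1})\ge0$. Induction now yields
$$x_m\cdot v(s_m)\ge\frac15\sum_{t\le m}\frac{\rho_t}t\qquad\text{and}\qquad x_m\cdot v(s_{m-1})\ge0 .$$
If $\rho_m>0$, then also $x_m\cdot h(s_{m-1})\ge\rho_m$.

By (11), the unit vectors $v(s_m)$ and $(v(s_{m-1})+h(s_{m-1}))/\sqrt2$ both have nonnegative inner product with each of $g_1,\dots,g_{m-1}$. One of them, call it $q$, satisfies
$$q\cdot x_m\ge\max\Big(\frac{\rho_m}{\sqrt2},\ \frac15\sum_{t\le m}\frac{\rho_t}t\Big)\ge\frac17\Big(\rho_m+\sum_{t\le m}\frac{\rho_t}t\Big).$$
If the right side is zero, (4) is trivial. Otherwise (4) follows from Lemma 12 with $\tau=T-m+1$. ∎

### Proof of Theorem 10

Identify a plane with $\mathbb C$, fix $\omega>0$, and play $g_t=e^{i\omega\log t}$. The iterates stay in this plane. Write $\bar g_tx_t=p_t-i\ell_t$, so that $p_t$ is the reward on round $t$. Let $\theta_t=\omega\log\frac t{t-1}$. Because $x_t-x_{t-1}$ is a real multiple of $g_{t-1}$,
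$$\ell_{t-1}=-\operatorname{Im}(\bar g_{t-1}x_t)=\ell_t\cos\theta_t-p_t\sin\theta_t .$$
It follows that $|\ell_t-\ell_{t-1}-\omega p_t/t|\le C_\omega\|x_t\|/t^2$, where $C_\omega$ depends only on $\omega$.

Let $r_m=\max_{t\le m}\|x_t\|$. Sum over $t\le m$, and split the error terms at a fixed round $t_0$. Using $\ell_m\le r_m$, we get
$$\Big(1+\frac{C_\omega}{t_0}\Big)r_m\ge\omega\sum_{t\le m}\frac{p_t}t-O(1),\tag{12}$$
where the $O(1)$ term does not depend on $m$.

Comparison with an integral gives $g_{1:t}=t^{1+i\omega}/(1+i\omega)+o(t)$. Since $B(t,R)=o(t)$, we have $W_t\ge(R/\sqrt{1+\omega^2}-o(1))\,t$. Therefore
$$\sum_{t\le m}\frac{p_t}t=\frac{W_m}m+\sum_{t<m}\frac{W_t}{t(t+1)}\ge\Big(\frac R{\sqrt{1+\omega^2}}-o(1)\Big)\log m .$$
As $t_0$ in (12) is arbitrary, $\liminf_m r_m/\log m\ge R\omega/\sqrt{1+\omega^2}$.

Now take $m=\lfloor\sqrt T/\log T\rfloor$, and apply (1) at a round attaining $r_m$. This gives
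$$B(T,0)\ge r_m\big(\sqrt{T-m}-m\big)\ge\Big(\frac{R\omega}{2\sqrt{1+\omega^2}}-o(1)\Big)\sqrt T\log T .$$
Letting $\omega\to\infty$ completes the proof. ∎

### Proof of Theorem 11

By the proof of Theorem 9, it suffices to establish (10) with $c=64$ along the constant sequence $(1,\dots,1)/\sqrt n$. Multiply all vectors by $\sqrt n$ and regard them as random variables on the uniform space $\{1,\dots,n\}$. Rewards become expectations $\mathbb E[gx]$, flat gradients become $\pm1$-valued, and $x_t$ becomes the constant $r=\|x_t\|$. Let $\tau=T-t+1$.

For every $k$, there are $2^k-1$ uniform random signs that are four-wise independent on a uniform space of size $2^{2k+1}$ [2]. Since $n\ge8\tau^2$ is a power of two, our space carries such signs $\xi_1,\dots,\xi_\tau$. Let
$$\delta=\frac1n\Big\lfloor\frac n{8\sqrt\tau}\Big\rfloor\in\Big[\frac1{16\sqrt\tau},\frac1{8\sqrt\tau}\Big].$$

On the $j$th further round, let $x$ be the current play, and let $A$ consist of the $\delta n$ coordinates where $|x|$ is largest. Play $g'_j=-\operatorname{sign}(x)$ on $A$, with $\operatorname{sign}(0)=1$. Off $A$, play $g'_j=\varsigma_j\xi_j$, choosing $\varsigma_j\in\{\pm1\}$ so that these coordinates contribute nonpositive reward. The reward on this round is then at most $-\delta\,\mathbb E|x|$.

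All gradients so far are flat, so $x=r'+\sum_{i<j}\lambda_ig'_i$ with $r'\ge r$. Let $X=r'+\sum_{i<j}\lambda_i\varsigma_i\xi_i$, and let $N^2=\mathbb EX^2=r'^2+\sum_i\lambda_i^2$. Four-wise independence gives $\mathbb EX^4\le3N^4$, and then Hölder's inequality gives $\mathbb E|X|\ge N/\sqrt3$. Moreover,
$$\mathbb E|x-X|\le2\delta\sum_i|\lambda_i|\le2\delta\sqrt\tau\,N\le N/4 .$$
Hence $\mathbb E|x|\ge N/4\ge r/4$. The $\tau$ further rounds lose at least $\tau\delta r/4\ge r\sqrt\tau/64$ in total, which proves (10) with $c=64$. ∎
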